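\documentclass[prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\SC}{\mathcal{S}}

\begin{document}

\title{A Short Proof of the No-Free-Lunch Theorem for Entangled Data Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
No-free-lunch (NFL) theorems say how much data every learner needs. For the task of learning a $d$-dimensional unitary from $t$ training states of Schmidt rank $r$, Sharma \emph{et al.} showed that the average risk is at least $1-(r^2t^2+d+1)/[d(d+1)]$. Their proof combines the average gate fidelity formula, a block diagonalization, a case analysis, and the Weingarten calculus. In this Letter, we prove the theorem with none of these. We follow a single test state, randomly rotate the part of it that the data do not probe, and apply the Cauchy--Schwarz inequality. The argument is self-contained, treats all training sets at once, and does not use perfect training. It also shows that the bound is tight and, under perfect training, gives an NFL bound for each individual test state.
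\end{abstract}

\maketitle

{\it Introduction.---}A learner with no prior knowledge can only guess about the inputs it has not seen. The no-free-lunch (NFL) theorem turns this remark into a lower bound on the generalization error~\cite{wolpert}. Its classical proof is hardly longer than the remark: one fixes a test input and asks whether it occurred in the training set.

In quantum machine learning, a typical test state is a superposition of a seen and an unseen part, and the proofs have taken a different route. Poland, Beer, and Osborne~\cite{poland} obtained a quantum NFL theorem for learning a unitary $U$ from unentangled states. Sharma \emph{et al.}~\cite{sharma} extended it to states entangled with a reference system, and found that the Schmidt rank and the number of examples enter only through their product. Mandl \emph{et al.}~\cite{mandl} reworked that proof in terms of the span of the Schmidt vectors, allowed unequal ranks, and made the conditions for saturation precise. Zhao \emph{et al.}~\cite{zhao} gave an information-theoretic reformulation for general learning algorithms that also covers mixed states.

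The proofs in Refs.~\cite{poland,sharma,mandl} share one plan. The average gate fidelity formula~\cite{horodecki,nielsen} converts the risk of a hypothesis $V$ into $|{\rm Tr}(U^\dagger V)|^2$. Perfect training then makes $U^\dagger V$ block diagonal. Finally, the unknown block is taken to be Haar random, and the moments of its trace are computed.

In this Letter, we show that the classical proof can be carried over directly, with no loss in the constant. We fix the test state and split it into its seen and unseen parts. The trace and block structure of $U^\dagger V$ never enter the proof of the bound.

We note that the idea of treating the target as random outside a known subspace goes back at least to Ref.~\cite{poland} in the NFL setting. Arapinis \emph{et al.}~\cite{arapinis} (see also Ref.~\cite{doosti}) compared a random challenge state with a learned subspace to prove the security of quantum physical unclonable functions, where a coarser estimate suffices. Our contribution is the elementary inequality \eqref{eq:key} below, which makes this point of view yield the sharp bound.

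We begin with the classical argument that serves as our model. We then state the quantum theorem and draw some consequences. Complete proofs are in the Supplemental Material.

\bigskip

{\it Results.---}Suppose that a uniformly random permutation of $d$ symbols is revealed on $t<d$ of them. On a revealed symbol, a learner is right with probability at most $1$. On any other symbol the answer is uniform over $d-t$ possibilities, so the learner is right with probability at most $1/(d-t)$. For a uniform test symbol, the probability of error is therefore at least
\begin{equation}\label{eq:classical}
1-\frac{t}{d}-\frac{d-t}{d}\cdot\frac{1}{d-t}=1-\frac{t+1}{d}\,,
\end{equation}
as observed in Ref.~\cite{poland}. The quantum bound will arise from two analogous terms.

\bigskip

{\it Quantum NFL theorem.---}We work in the setting of Ref.~\cite{sharma}. The target $U$ is a Haar-random unitary on $\mathbb{C}^d$. The inputs $\ket{\psi_1},\dots,\ket{\psi_t}\in\mathbb{C}^d\otimes\mathcal{H}_{\mathcal R}$, where $\mathcal R$ is a reference system, have Schmidt rank $r$ and are chosen independently of $U$. The training set is
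\begin{equation}
\SC_Q=\big\{\big(\ket{\psi_j},\,(U\otimes\openone)\ket{\psi_j}\big)\big\}_{j=1}^t\,.
\end{equation}
A learner is any measurable rule, possibly randomized, that outputs a unitary $V$ whose distribution depends on $U$ only through $\SC_Q$. It may use any number of copies of the training states, or even their exact descriptions. We include its randomness in the average $\E_U$. Training is called perfect if $|\bra{\psi_j}U^\dagger V\otimes\openone\ket{\psi_j}|=1$ for all $j$.

The risk is the squared trace distance between the states $U\ket{x}$ and $V\ket{x}$, averaged over the uniform probability measure $dx$ on unit vectors of $\mathbb{C}^d$. As both states are pure,
\begin{equation}\label{eq:risk}
R_U(V)=1-\int dx\,|\bra{x}V^\dagger U\ket{x}|^2\,.
\end{equation}

The main theorem of Ref.~\cite{sharma} is the bound
\begin{equation}\label{eq:nfl}
\E_U[R_U(V)]\geq 1-\frac{r^2t^2+d+1}{d(d+1)}\,.
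\end{equation}
We prove it for every learner, perfectly trained or not, and for every choice of inputs. It then also holds on average over training sets. We further show that, whenever $rt<d$, there are inputs for which every perfectly trained learner attains equality.

The proof goes as follows. The data probe $U$ only on the span $K\subseteq\mathbb{C}^d$ of the Schmidt vectors of the inputs, which has dimension $k\leq rt$. A random rotation of $K^\perp$ thus goes unnoticed by the learner. It removes the interference between the seen and unseen parts of a test state, and spreads the unseen part evenly over $d-k$ dimensions. Write $p$ for the squared norm of the projection of $\ket{x}$ onto $K$. For $k<d$, the Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:outline}
1-\E_U[R_U(V)]\leq\int dx\left[p^2+\frac{(1-p)^2}{d-k}\right]
=\frac{k(k+1)+(d-k+1)}{d(d+1)}\,,
\end{equation}
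and the numerator is $k^2+d+1$.

\bigskip

{\it Implications of results.---}Only the number $k$ appears in \eqref{eq:outline}. Orthogonal, non-orthogonal, and linearly dependent inputs therefore need no separate treatment. For unequal Schmidt ranks $r_j$ one has $k\leq\sum_j r_j$, which recovers the extension in Ref.~\cite{mandl}.

When training is perfect, the inequality holds before integration. That is, for $k<d$ and every test state $\ket{x}$,
\begin{equation}\label{eq:pointwise}
\E_U\,|\bra{x}V^\dagger U\ket{x}|^2\leq p^2+\frac{(1-p)^2}{d-k}\,.
\end{equation}
This is an NFL theorem for arbitrary test distributions, and it explains why the classical bound is linear in the amount of data while the quantum bound is quadratic. If $\ket{x}$ is drawn uniformly from an orthonormal basis adapted to $K\oplus K^\perp$, then $p\in\{0,1\}$. Hence $p^2$ has mean $k/d$, and \eqref{eq:pointwise} gives \eqref{eq:classical} with $k$ in place of $t$. If $\ket{x}$ is drawn from the whole sphere, then $p$ still has mean $k/d$, but $p^2$ has mean only $k(k+1)/[d(d+1)]$.

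\bigskip

{\it Discussion.---}The NFL theorem for entangled data follows from one symmetry, the Cauchy--Schwarz inequality, and the second moment of the scalar $p$. Entanglement plays a single role, which is to let one example contribute up to $r$ dimensions to $K$. We claim no novelty for the bound or for its extension to general learners; our aim has been to shorten the proof.

Since we grant the learner exact knowledge of the training states, our argument does not see the cost of extracting that knowledge. With finitely many measurements, entanglement can also increase the prediction error~\cite{wang}. It would be interesting to find an equally direct argument in that regime.

\newpage
\appendix

\begin{center}
{\Large\bf Supplemental Material for {\it A Short Proof of the No-Free-Lunch Theorem for Entangled Data Sets}}
\end{center}

Section~\ref{sec:proof} contains the entire proof of \eqref{eq:nfl}. Section~\ref{sec:tight}, which is not needed for the bound, proves \eqref{eq:pointwise} and tightness.

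\section{Proof of the Quantum No-Free-Lunch Theorem}\label{sec:proof}

Fix the inputs, and let $K\subseteq\mathbb{C}^d$ be the span of their Schmidt vectors. Then $\ket{\psi_j}\in K\otimes\mathcal{H}_{\mathcal R}$ for all $j$, and $k:=\dim K\leq rt$. If $k=d$, the right side of \eqref{eq:nfl} is negative and there is nothing to prove. So assume that $m:=d-k\geq1$. Let $P$ and $Q$ be the projectors onto $K$ and $K^\perp$, and put
\begin{equation}
f(x):=\|Px\|^4+\frac{\|Qx\|^4}{m}\,.
\end{equation}

\emph{Step 1: Rotate the unseen subspace.} Let $G$ act as the identity on $K$ and as a Haar-random unitary on $K^\perp$, independent of $(U,V)$. For each value of $G$, the target $UG$ is Haar distributed and produces the same training set as $U$. Hence $(UG,V)$ has the same distribution as $(U,V)$. For a unit vector $\ket{x}$, and with $\ket{z}:=U^\dagger V\ket{x}$, this gives
\begin{equation}\label{eq:rotate}
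\E_U\,|\bra{x}V^\dagger U\ket{x}|^2=\E_U\,\E_G\,|\bra{z}G\ket{x}|^2\,.
\end{equation}

\emph{Step 2: Average over the rotation.} We have $G\ket{x}=P\ket{x}+\ket{v}$, where $\ket{v}$ is uniform on the sphere of radius $\|Qx\|$ in $K^\perp$. In particular, $\ket{v}$ has mean zero. Moreover, $\E_G|\ip{e}{v}|^2$ is the same for all unit vectors $\ket{e}\in K^\perp$, and summing over an orthonormal basis shows that it equals $\|Qx\|^2/m$. Therefore
\begin{equation}\label{eq:key}
\E_G\,|\bra{z}G\ket{x}|^2
=|\bra{z}P\ket{x}|^2+\frac{\|Qz\|^2\,\|Qx\|^2}{m}
\leq\frac{f(z)+f(x)}{2}\,,
\end{equation}
by $|\bra{z}P\ket{x}|\leq\|Pz\|\,\|Px\|$ and $a^2b^2\leq(a^4+b^4)/2$.

\emph{Step 3: Average over the test state.} For fixed $U$ and $V$, the vector $\ket{z}$ is uniform when $\ket{x}$ is, so $f(z)$ and $f(x)$ have the same integral. Thus \eqref{eq:risk}, \eqref{eq:rotate}, and \eqref{eq:key} give $1-\E_U[R_U(V)]\leq\int dx\,f(x)$.

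We evaluate the integral by the standard Gaussian method~\cite{folland}. Let $g$ have independent standard complex Gaussian coordinates in an orthonormal basis adapted to $K\oplus K^\perp$. Each $|g_i|^2$ has mean $1$ and variance $1$, so a sum of $n$ of them has second moment $n(n+1)$. Since $g/\|g\|$ is uniform and independent of $\|g\|$,
\begin{equation}\label{eq:integral}
\int dx\,f(x)=\frac{\E f(g)}{\E\|g\|^4}
=\frac{k(k+1)+m(m+1)/m}{d(d+1)}
=\frac{k^2+d+1}{d(d+1)}\,.
\end{equation}
This proves \eqref{eq:outline}, and \eqref{eq:nfl} follows from $k\leq rt$. \hfill$\square$

\medskip

We remark that Ref.~\cite{sharma} expresses the learner's ignorance by assuming that $W=U^\dagger V$ has an independent Haar-random block on $K^\perp$. Under that assumption $G^\dagger W$ has the same distribution as $W$, so \eqref{eq:rotate} holds and the proof covers that formulation too. Some restriction on the learner is necessary, since $V=U$ has zero risk.

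\section{Perfect Training and Saturation of the Bound}\label{sec:tight}

Suppose now that training is perfect. We use the eigenvector observation of Refs.~\cite{sharma,mandl}. The equality case of the Cauchy--Schwarz inequality gives $(W\otimes\openone)\ket{\psi_j}=e^{i\theta_j}\ket{\psi_j}$. Contracting this with the Schmidt vectors on $\mathcal R$ shows that $W$ multiplies each Schmidt vector of $\ket{\psi_j}$ in $\mathbb{C}^d$ by $e^{i\theta_j}$. Hence the unitary $W$ preserves $K$, and with it $K^\perp$. For $k<d$ it follows that $f(z)=f(x)$, and \eqref{eq:rotate} and \eqref{eq:key} yield \eqref{eq:pointwise}.

Suppose in addition that the inputs cannot be split into two nonempty, mutually orthogonal families, which is the non-orthogonality condition of Ref.~\cite{mandl}. Eigenvectors of a unitary with different eigenvalues are orthogonal, so all the $e^{i\theta_j}$ equal one phase $e^{i\theta}$. If $k=d$, as for a single input of rank $d$, then $V=e^{i\theta}U$ and the risk is zero. If $k<d$, then $Pz=e^{i\theta}Px$ and $\|Qz\|=\|Qx\|$. Thus \eqref{eq:key} is an equality, and
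\begin{equation}
\E_U[R_U(V)]=1-\frac{k^2+d+1}{d(d+1)}\,.
\end{equation}

For such inputs with $rt<d$, the bound \eqref{eq:nfl} is therefore saturated exactly when $k=rt$, that is, when the $rt$ Schmidt vectors are linearly independent. As Ref.~\cite{mandl} points out, this is the sense in which the linear independence condition of Ref.~\cite{sharma} must be read. Independence of the states $\ket{\psi_j}$ alone is not enough, since their Schmidt vectors may span the same subspace.

Both conditions can be met whenever $rt<d$. With $\ket{1},\dots,\ket{d}$ the standard basis of $\mathbb{C}^d$, take
\begin{equation}
\ket{\psi_j}=\frac{1}{\sqrt{2r}}\sum_{a=1}^{r}\big(\ket{(j-1)r+a}+\ket{d}\big)\otimes\ket{a}_{\mathcal R}\,,
\qquad j=1,\dots,t\,.
\end{equation}
The vectors $\ket{i}+\ket{d}$ with $1\leq i\leq rt$ are linearly independent, so each input has Schmidt rank $r$ and $k=rt$. Any two distinct inputs have overlap $1/2$. Finally, a perfectly trained learner exists: draw $V$ from the conditional distribution of $U$ given $\SC_Q$. Hence \eqref{eq:nfl} is tight. \hfill$\square$

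\end{document}
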